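\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\m{\mathbf{m}}
\def\G{\mathbf{G}}
\def\cinP{\stackrel{P}{\to}}

\title{Detecting tail behavior under dependence:\\ the exact range of the Brownian limit for mean excess plots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean excess plot is used to judge whether the right tail of a data set is of Fr\'echet, Gumbel or Weibull type. Das and Ghosh derived Brownian weak limits and confidence bounds for the plot of an independent sample. We replace independence by a stationary Gaussian copula whose correlations need only decay at a logarithmic rate. We find all weak limits of the plot, for every index $\xi<1/2$ and every intermediate number $k$ of order statistics at which the bias is under control. This yields a necessary and sufficient condition for the Brownian limit. For correlations of order $j^{-D}$, $0<D<1$, the condition is $k=o(n^D\ln^3n)$ in the Gumbel domain and $k=o(n^D\ln n)$ in the other two. We construct confidence bounds with exact asymptotic coverage on both sides of this threshold, without knowledge of $\xi$ or $D$. At and beyond the threshold, no method gives bounds of a smaller order.
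\end{abstract}

\section{Introduction}

This article is about mean excess (ME) plots of time series. An analyst who sees the upper part of an ME plot rise, stay level or fall concludes that the tail is heavy, exponential-like or bounded. Confidence bounds tell the analyst whether the slope could be due to chance. The available bounds assume independent observations, but the plot is routinely drawn for river flows, pollution levels and network traffic, where correlations can persist over very long periods. How much dependence can the bounds tolerate? And what should replace them when there is more?

We answer these questions for monotone transforms of stationary Gaussian sequences. This class allows any marginal distribution. It contains every i.i.d.\ sample, as well as the usual Gaussian models of short, long and seasonal memory.

\subsection{The ME plot}

Let $X_{(1)}\ge\dots\ge X_{(n)}$ be the order statistics of observations $X_1,\dots,X_n$ with common distribution $F$. The empirical ME function is
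\[
\hat M(x)=\frac{\sum_{i=1}^n(X_i-x)_+}{\#\{i:X_i>x\}}.
\]
Put $\theta=1/e$. With the normalization used in the Gumbel case of \cite{DG15}, the ME plot of the $k$ largest observations is the curve
\begin{equation}\label{eq:plot}
\m_n(t)=\frac{\big(X_{(\lceil kt\rceil)}-X_{(k)},\ \hat M(X_{(\lceil kt\rceil)})\big)}{X_{(\lceil k\theta\rceil)}-X_{(k)}},\qquad \epsilon\le t\le1 .
\end{equation}
Let $h(t)=(t^{-\xi}-1)/\xi$, read as $-\ln t$ when $\xi=0$. This is the upper quantile function of the generalized Pareto distribution (GPD) with shape $\xi$. The target of the plot is
\[
\m(t)=\m_\xi(t)=\frac1{h(\theta)}\Big(h(t),\frac{t^{-\xi}}{1-\xi}\Big),
\]
which traces a line of slope $\xi/(1-\xi)$.

For i.i.d.\ data, Ghosh and Resnick \cite{GR} proved convergence of the plot in probability. Das and Ghosh obtained weak limits in the Fr\'echet domain \cite{DG13}, and then in the Gumbel and Weibull domains \cite[Theorems 2.3 and 2.9]{DG15}. The last two theorems are the ones we improve.

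For dependent data, tail empirical and quantile processes have been studied under mixing conditions \cite{Drees,Rootzen}, which do not cover long memory Gaussian sequences. Watts, Rootz\'en and Leadbetter \cite{WRL} treat one intermediate order statistic of a normal sequence whose correlations decay like a sufficiently high power. The closest work on long memory is the following.
\begin{itemize}
\item Kulik \cite{Kulik} studies sums of extreme values of subordinated moving averages.
\item Kulik and Soulier \cite{KS} find an i.i.d.\ zone and a long memory zone for the tail empirical process of a stochastic volatility model. They show that the second zone disappears when the threshold is an order statistic.
\item Scheffel, Oesting and Stupfler \cite{SOS25,SOS26} reduce peaks-over-threshold statistics of linear processes to the sample mean, for thresholds that grow slowly enough.
\end{itemize}
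These papers assume regularly varying memory, and they do not determine the limit of \eqref{eq:plot}. Since the plot is invariant under changes of location and scale, the leading long memory term cancels from it. In the Gumbel case the next term cancels too.

We identify the term that survives, with no mixing, regular variation or moving average assumption. It is an explicit random variable $\Theta_n$ that is added to the shape parameter. Thus, in contrast with \cite{KS}, a random threshold does not remove the effect of memory. The plot still looks straight, but it has the wrong slope.

Section \ref{sec:misc} fixes notation and lists the facts we quote. Section \ref{sec:limit} contains the limit theorem and the criterion for the Brownian limit. In Section \ref{sec:CI} we determine when the i.i.d.\ bounds remain valid, construct bounds that adapt to long memory, and prove that their width has the optimal order. Section \ref{sec:ex} gives examples. As in \cite{DG15}, the plot is truncated at a fixed $\epsilon>0$. We do not treat $\xi\ge1/2$ or non-Gaussian copulas.

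\subsection{Miscellany}\label{sec:misc}

Throughout, $\xi<1/2$ and $\epsilon\in(0,1)$ are fixed, $k=k_n\to\infty$ and $p=k/n\to0$. Constants $C$ do not depend on $n$, and inequalities are asserted for large $n$. Weak convergence of functions refers to the uniform metric, and all limits are continuous. For a planar curve, $\|\cdot\|$ is the largest absolute value of a coordinate on $[\epsilon,1]$. For a random variable, $\|\cdot\|_a$ is the $L^a$ norm. We write $W$ for standard Brownian motion and $B(t)=W(t)-tW(1)$.

Let $(Z_i)$ be a stationary standard Gaussian sequence with correlations $r(j)$. Let $\phi$ and $\bar\Phi$ be the standard normal density and tail. The observations are
\[
X_i=Q(U_i),\qquad U_i=\bar\Phi(Z_i),\qquad Q(s)=F^{\leftarrow}(1-s).
\]
For $0<t\le2$ put $y=-\ln t$ and $z_t=\bar\Phi^{-1}(pt)$, and let $u=z_1$. Then $u^2\sim2\ln(n/k)$ and $u^2/4\le z_t^2\le-2\ln(pt)$. Hence, for every fixed $\gamma<1$,
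\begin{equation}\label{eq:z}
z_t^2\le Cu^2(1+|y|),\qquad e^{z_t^2/u^2}\le Ct^{\gamma-1}.
\end{equation}
With $H_q$ the monic Hermite polynomials, define
\[
S_q=\frac1n\sum_{i=1}^nH_q(Z_i),\qquad v_q=\frac1{n^2}\sum_{i,j=1}^nr(i-j)^q .
\]
For $q\ge1$ the $S_q$ are centered and uncorrelated, and $\Var S_q=q!\,v_q$. We write $\Pi_q$ for the projection on the $q$th Wiener chaos. We use four standard facts; for the first two see \cite[Chapters 4 and 5]{Janson}.

\begin{enumerate}
\item[(G1)] Mehler's formula. If $Z'$ is an independent copy of $Z$, $f\in L^2$ and $0\le s\le1$, then $\E[f(sZ+\sqrt{1-s^2}Z')\mid Z]=\sum_qs^q\Pi_qf(Z)$.
\item[(G2)] Hypercontractivity. A polynomial $Y$ of degree at most $q$ in Gaussian variables satisfies $\|Y\|_a\le(a-1)^{q/2}\|Y\|_2$ for $a\ge2$. If $(N,N')$ is a standard normal pair with correlation in $[-\rho,\rho]$, then $\E|f(N)g(N')|\le\|f(N)\|_{1+\rho}\|g(N')\|_{1+\rho}$.
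\item[(G3)] A nonzero polynomial $Y$ of degree at most two in Gaussian variables satisfies $\P(|Y|\le x\|Y\|_2)\le C\sqrt x$, with an absolute constant \cite{CW}.
\item[(G4)] The supremum norm of a nonzero centered continuous Gaussian process on a compact set has a continuous distribution function, strictly increasing on $[0,\infty)$ \cite{GMR}.
\end{enumerate}

Finally, for an integrable function $f$ on $(0,1]$ define
\[
Tf(t)=\Big(f(t)-f(1),\ \frac1t\int_0^tf(s)\,ds-f(t)\Big),\qquad
\Lambda f=\frac{Tf-\{f(\theta)-f(1)\}\m}{h(\theta)} .
\]
The map $f\mapsto Tf/\{f(\theta)-f(1)\}$ sends $h$ to $\m$, and $\Lambda$ is its derivative at $h$. The operator $\Lambda$ annihilates $1$, $h$ and $t^{-\xi}$. A dot denotes $\partial/\partial\xi$, so that $\dot\m=\Lambda\dot h$. Since $\dot h$ is not proportional to $h$ on $[\epsilon,1]$, we have $\|\dot\m\|>0$. The Brownian limit of the plot will be
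\[
\G=\G_\xi=\Lambda\big(t^{-\xi-1}B(t)\big).
\]

\section{Limit results for ME plots of dependent data}\label{sec:limit}

We first prove one theorem for all three domains, and then specialize it. The effect of dependence is carried by
\begin{equation}\label{eq:Theta}
\Theta_n=\Big(\frac\xi u-\frac1{u^3}\Big)S_1+\Big(\xi+\frac2{u^4}\Big)S_2 .
\end{equation}
Put
\[
\tau_n^2=\Var\Theta_n=\Big(\frac\xi u-\frac1{u^3}\Big)^2v_1+2\Big(\xi+\frac2{u^4}\Big)^2v_2,\qquad \sigma_n=k^{-1/2}+\tau_n .
\]

\subsection{ME plot in the general case}

\begin{Assumption}\label{as:r}
As $j\to\infty$, $r(j)(\ln j)^\kappa\to0$, with $\kappa=3$ if $\xi=0$ and with some $\kappa>1$ if $\xi\ne0$.
\end{Assumption}

For comparison, $\kappa=1$ is Berman's condition for the sample maximum \cite{Berman}. The assumption implies $\sigma_n\to0$. In the next assumption $F$ may depend on $n$.

\begin{Assumption}\label{as:F}
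There are $a_n>0$, $b_n\in\R$ and $t_0>1$ such that
\[
\frac{Q(pt)-b_n}{a_n}=h(t)+\sigma_n\beta_n(t),\qquad 0<t\le t_0,
\]
where $\beta_n$ converges, locally uniformly on $(0,t_0]$ and in $L^1$, to a continuous integrable function $\beta$.
\end{Assumption}

For independent data $\sigma_n\sim k^{-1/2}$. The case $\beta=0$ is then the quantile form of \cite[Assumptions 2.2 and 2.8]{DG15}, with the convergence there understood to be locally uniform and to extend slightly below the threshold, as inversion requires. A GPD satisfies Assumption \ref{as:F} with $\beta_n=0$ for every $k$.

\begin{Theorem}\label{thm:main}
Let Assumptions \ref{as:r} and \ref{as:F} hold.
\begin{enumerate}
\item[(a)] Every subsequence has a further subsequence along which
\begin{equation}\label{eq:sub}
\tau_n/\sigma_n\to c\in[0,1]\qquad\text{and}\qquad\Theta_n/\tau_n\Rightarrow\Theta .
\end{equation}
Whenever \eqref{eq:sub} holds, $\Theta$ has mean $0$, variance $1$ and no atom at $0$, and
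\begin{equation}\label{eq:main}
\frac{\m_n-\m}{\sigma_n}\Rightarrow(1-c)\G+c\,\Theta\,\dot\m+\Lambda\beta\qquad\text{on }[\epsilon,1],
\end{equation}
where $\Theta$ and $\G$ are independent.
\item[(b)] If $\beta=0$, then $\sqrt k(\m_n-\m)\Rightarrow\G$ if and only if $k\tau_n^2\to0$.
\end{enumerate}
\end{Theorem}

The uniform distance between two curves dominates the Hausdorff distance between their ranges. So \eqref{eq:main} also gives the weak limit of the random sets $\{\m(t)+\sigma_n^{-1}(\m_n(t)-\m(t)):t=i/k\in[\epsilon,1]\}$, which is the form used in \cite{DG15}.

\begin{proof}
The assertions about $\Theta$ alone follow from tightness, (G2) and (G3). From now on we work along a subsequence satisfying \eqref{eq:sub}.

\emph{Step 1: decomposition.} Fix an integer $d$ with $\kappa(d-2)\ge d+4$, and let $\Pi=\Pi_0+\dots+\Pi_{d-1}$. For an interval $I\subset(0,2]$ put
\[
g_I(z)=1\{\bar\Phi(z)/p\in I\},\qquad \tilde g_I=g_I-\Pi g_I .
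\]
As in the expansions of the ordinary empirical process in \cite{DT,HH}, we separate the low order terms:
\[
\nu_n(t):=\frac1k\#\{i:U_i\le pt\}=\mu_n(t)+R_n(t),\qquad R_n(t)=\frac1k\sum_{i=1}^n\tilde g_{(0,t]}(Z_i).
\]
Let $\psi(t)=ty/\xi$ if $\xi\ne0$, and $\psi(t)=ty^2/2$ if $\xi=0$. Lemma \ref{lem:mu} below provides $A_n\cinP1$ and $A_n'\cinP0$, with $A_n'=0$ if $\xi\ne0$, such that uniformly on $(0,2]$
\[
\Delta_n(t):=\frac{\nu_n(t)-A_nt^{1-A_n'}}{\sigma_n}=\frac{R_n(t)+\Theta_n\psi(t)}{\sigma_n}+o_P(1)\,t^{3/4}.
\]
By Lemma \ref{lem:R}, $\Delta_n\Rightarrow\Delta:=(1-c)W+c\Theta\psi$ on $[0,2]$, with $W$ independent of $\Theta$. The second moment bound in that lemma, with $\gamma>2\xi$, gives
\begin{equation}\label{eq:near0}
\lim_{\eta\downarrow0}\limsup_n\P\Big(\int_0^\eta|\Delta_n(t)|t^{-\xi-1}dt>x\Big)=0\qquad\text{for all }x>0 .
\end{equation}

\emph{Step 2: exact removal of location and scale.} The quantities $A_n-1$ and $A_n'$ may be much larger than $\sigma_n$, so we do not linearize in them. Work on the event $\{A_n>0,A_n'<1\}$, whose probability tends to one, and put $V_i=A_n(U_i/p)^{1-A_n'}$. We have the identity
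\begin{equation}\label{eq:affine}
h(A_nt^{1-A_n'})=a_n^*h(t)+h(A_n),
\end{equation}
where $a_n^*=A_n^{-\xi}$ if $\xi\neq0$ and $a_n^*=1-A_n'$ if $\xi=0$. In both cases $a_n^*\cinP1$. Thus one increasing affine map sends each $X_i$ with $U_i\le pt_0$ to
\[
Y_i=h(V_i)+a_n^*\sigma_n\beta_n(U_i/p),
\]
and this map does not change $\m_n$.

Let $\chi_n$ be the inverse of $t\mapsto A_nt^{1-A_n'}$. It converges to the identity in probability, uniformly on $[0,3/2]$. Therefore
\[
\frac1k\#\{i:V_i\le t\}=t+\sigma_nE_n(t),\qquad E_n:=\Delta_n\circ\chi_n\Rightarrow\Delta\quad\text{on }[0,3/2].
\]
Put $f_n(t)=t^{-\xi-1}E_n(t)$. By \eqref{eq:affine} and $h'(t)=-t^{-\xi-1}$,
\[
\int_0^\eta|f_n(t)|\,dt=a_n^*\int_0^{\chi_n(\eta)}|\Delta_n(t)|t^{-\xi-1}dt .
\]
Together with \eqref{eq:near0}, this shows that $f_n$ and $\int_0^\cdot f_n$ converge jointly, locally uniformly on $(0,3/2]$, to $t^{-\xi-1}\Delta(t)$ and its integral.

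\emph{Step 3: order statistics.} Let $i=\lceil kt\rceil$ and let $\Gamma(t)$ be the $i$th smallest of the $V_j$. These variables are almost surely distinct, so $\Gamma(t)+\sigma_nE_n(\Gamma(t))=i/k$. Since $E_n$ is asymptotically equicontinuous and $1/k=o(\sigma_n)$,
\[
\Gamma(t)=t-\sigma_nE_n(t)+o_P(\sigma_n)\qquad\text{uniformly on }(0,1].
\]
Hence, uniformly on $[\eta,1]$ for each $\eta>0$, we have $h(\Gamma(t))=h(t)+\sigma_nf_n(t)+o_P(\sigma_n)$ and
\begin{align*}
\frac1k\sum_j\big(h(V_j)-h(\Gamma(t))\big)_+&=\int_0^{\Gamma(t)}\{s+\sigma_nE_n(s)\}s^{-\xi-1}ds\\
&=\frac{t^{1-\xi}}{1-\xi}+\sigma_n\Big(\int_0^tf_n-tf_n(t)\Big)+o_P(\sigma_n).
\end{align*}
For the bias terms, $\beta_n(\chi_n(\Gamma(t)))\cinP\beta(t)$ locally uniformly on $(0,1]$. Moreover $k^{-1}\sum_j|\beta_n(U_j/p)|1\{U_j\le p\eta\}$ has expectation $\int_0^\eta|\beta_n|$, which is small for small $\eta$ and large $n$. Writing $h_n=h+\sigma_n(f_n+\beta)$, we conclude that, locally uniformly on $(0,1]$,
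\begin{equation}\label{eq:Y}
Y_{(i)}=h_n(t)+o_P(\sigma_n),\qquad
\frac1k\sum_{j<i}(Y_{(j)}-Y_{(i)})=\int_0^th_n-th_n(t)+o_P(\sigma_n).
\end{equation}

If $F$ has atoms, the denominator of $\hat M(X_{(i)})$ is $i'-1$, where $i'$ is the smallest index with $Y_{(i')}=Y_{(i)}$. By the first part of \eqref{eq:Y}, with probability tending to one $i'/k\ge\epsilon/2$ for all $t\ge\epsilon$, and then $h_n(i'/k)=h_n(t)+o_P(\sigma_n)$. This gives first $i'/k=t+O_P(\sigma_n)$, and then $i'/k=t+o_P(\sigma_n)$ by equicontinuity. So ties are negligible.

Taking ratios in \eqref{eq:Y} yields $\m_n=\m+\sigma_n\Lambda(f_n+\beta)+o_P(\sigma_n)$. Now $\Lambda(t^{-\xi-1}W)=\G$. Also $t^{-\xi-1}\psi$ equals $\dot h+h/\xi$ if $\xi\ne0$ and $\dot h$ if $\xi=0$, so $\Lambda(t^{-\xi-1}\psi)=\dot\m$. This proves (a).

\emph{Step 4: the criterion.} If $k\tau_n^2\to0$, then $c=0$ along every subsequence, which gives sufficiency in (b). Otherwise \eqref{eq:sub} holds with $c>0$ along some subsequence. If $\sqrt k(\m_n-\m)\Rightarrow\G$, the left side of \eqref{eq:main} converges to $(1-c)\G$. But wherever a coordinate of $\dot\m$ is nonzero, the right side has a strictly larger variance. This contradiction proves necessity.
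\end{proof}

It remains to prove the two lemmas. They use Assumption \ref{as:r} and do not involve $F$.

\begin{Lemma}\label{lem:mu}
There are $A_n\cinP1$ and $A_n'\cinP0$, with $A_n'=0$ if $\xi\ne0$, such that uniformly on $(0,2]$
\[
\mu_n(t)=A_nt^{1-A_n'}+\Theta_n\psi(t)+o_P(\sigma_n)\,t^{3/4}.
\]
\end{Lemma}

\begin{proof}
We begin with the sizes of the $S_q$. Since $v_q\le n^{-1}\sum_{|j|<n}|r(j)|^q$,
\begin{equation}\label{eq:Ssmall}
\|S_q\|_2=o\big((\ln n)^{-\kappa q/2}\big)=o(u^{-\kappa q}),\qquad q\ge1 .
\end{equation}
The variance of $\sum_{i\le2n}H_2(Z_i)$ is at least $2n\sum_{|j|<n}r(j)^2$, and at most four times the variance of $\sum_{i\le n}H_2(Z_i)$. Thus $n^{-1}\sum_{|j|<n}r(j)^2\le4v_2$. If $J$ is the integer part of a fixed positive power of $1/p$, then $\ln J\asymp u^2$. It follows that
\begin{equation}\label{eq:far}
\delta:=\sup_{j>J}|r(j)|=o(u^{-2\kappa}),\qquad
\frac1n\sum_{J<|j|<n}|r(j)|^q=o\big(u^{-2\kappa(q-2)}\big)v_2\quad(q\ge3).
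\end{equation}
Taking $J=\lfloor p^{-1/2}\rfloor$ gives $v_q\le3\sqrt p/k+o(u^{-2\kappa(q-2)})v_2$ for $q\ge3$. By the definition of $\sigma_n$ we obtain, for all $q\ge3$,
\begin{align}
\xi\ne0:&\qquad |S_1|/u+|S_2|=O_P(\sigma_n),&u^{q-2}S_q&=o_P(\sigma_n),\label{eq:S1}\\
\xi=0:&\qquad |S_1|/u^3+|S_2|/u^4=O_P(\sigma_n),&u^{q-4}S_q&=o_P(\sigma_n).\label{eq:S0}
\end{align}

Let $\lambda=\phi/\bar\Phi$. Since $\int_z^\infty H_q\phi=H_{q-1}(z)\phi(z)$,
\begin{equation}\label{eq:mu}
\mu_n(t)=\sum_{q=0}^{d-1}\frac{S_q}{q!}\int_0^tH_q(z_s)\,ds=t\Big\{1+\sum_{q=1}^{d-1}S_q\lambda_q(y)\Big\},\qquad
\lambda_q(y)=\frac{\lambda(z_t)H_{q-1}(z_t)}{q!}.
\end{equation}
Watson's lemma, applied to $1/\lambda(z)=\int_0^\infty e^{-zx-x^2/2}dx$ and its derivatives, shows that the asymptotic series $\lambda(z)=z+z^{-1}-2z^{-3}+\cdots$ may be differentiated term by term. With $z=z_t$ we have $d/dy=\lambda(z)^{-1}d/dz$. Consequently $\lambda_q^{(j)}=O(z^{q-2j})$, and more precisely
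\begin{equation}\label{eq:der}
\lambda_1'\sim z^{-1},\quad\lambda_1''\sim-z^{-3},\qquad
\lambda_2'=1-z^{-2}+O(z^{-4}),\quad\lambda_2''\sim2z^{-4},\quad\lambda_2'''=O(z^{-6}).
\end{equation}
We expand \eqref{eq:mu} about $y=0$, using \eqref{eq:z} and bounding powers of $1+|y|$ by $Ct^{-1/4}$. Put $A_n=1+\sum_qS_q\lambda_q(0)$, which tends to $1$ by \eqref{eq:Ssmall}.

If $\xi\neq0$, expand $\lambda_1,\lambda_2$ to first order and the other $\lambda_q$ to order zero. By \eqref{eq:S1} and \eqref{eq:der},
\[
\mu_n(t)/t=A_n+(S_1/u+S_2)\,y+o_P(\sigma_n)t^{-1/4}.
\]
Since $S_1/u+S_2=\Theta_n/\xi+o_P(\sigma_n)$, the claim follows.

If $\xi=0$, expand each function one order further, and define $A_n'$ by $A_nA_n'=\sum_qS_q\lambda_q'(0)$. By \eqref{eq:S0} and \eqref{eq:der},
\[
\mu_n(t)/t=A_n(1+A_n'y)+\Theta_ny^2/2+o_P(\sigma_n)t^{-1/4}.
\]
Moreover, by \eqref{eq:Ssmall} and \eqref{eq:S0},
\[
(A_nA_n')^2\le C\Big\{\frac{|S_1|}{u^3}\,u|S_1|+\frac{|S_2|}{u^4}\,u^4|S_2|+\sum_{q=3}^{d-1}u^{q-4}|S_q|\,u^q|S_q|\Big\}=o_P(\sigma_n).
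\]
So $1+A_n'y=t^{-A_n'}+o_P(\sigma_n)t^{-1/4}$, which finishes the proof.
\end{proof}

The second lemma is the main technical step. Its proof interpolates between covariance matrices, as in the normal comparison method \cite{Berman}. The resulting sums over graphs are bounded in the manner of Taqqu \cite{Taqqu}; see also \cite{BS}. The independence argument uses the idea of noise sensitivity from \cite{BKS}.

\begin{Lemma}\label{lem:R}
For each $\gamma\in(1/2,1)$ we have $\E R_n(t)^2\le C\sigma_n^2t^\gamma$ on $[0,2]$. Along a subsequence satisfying \eqref{eq:sub},
\[
(R_n/\sigma_n,\ \Theta_n/\tau_n)\Rightarrow((1-c)W,\ \Theta)\qquad\text{on }[0,2],
\]
with $W$ and $\Theta$ independent.
\end{Lemma}

\begin{proof}
Let $Z^0=Z$ and $Z^1=\frac12Z+\frac{\sqrt3}2Z'$, where $Z'$ is an independent copy of $Z$. Put $R_n^\iota(I)=k^{-1}\sum_i\tilde g_I(Z^\iota_i)$. Fix $m\ge1$. Take labels $\iota_1,\dots,\iota_m\in\{0,1\}$ and intervals $I_1,\dots,I_m\subset(0,2]$ of length at most $\ell\le2$, and write $g_a=g_{I_a}$. We estimate
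\begin{equation}\label{eq:mom}
\E\prod_{a=1}^m\frac{R_n^{\iota_a}(I_a)}{\sigma_n}=\frac1{(k\sigma_n)^m}\sum_{i_1,\dots,i_m}\E\prod_{a=1}^m\tilde g_a(N_a),\qquad N_a=Z_{i_a}^{\iota_a},
\end{equation}
with constants that do not depend on the intervals.

\emph{Step 1: nondegeneracy.} Since $r(j)\to0$, every finite set of distinct $Z_i$ has a nonsingular covariance matrix \cite[Proposition 5.1.1]{BD}. For sets of a given size, the eigenvalues are bounded away from zero uniformly. Otherwise we could choose sets whose smallest eigenvalue tends to zero, and in which each gap between consecutive indices is constant or tends to infinity. The limiting matrix would be singular, yet block diagonal with nonsingular blocks.

A uniform bound also holds for distinct variables $Z_i^\iota$, because their covariance matrix is a principal submatrix of a Kronecker product with $\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$. In particular, the correlation of any two distinct $Z_i^\iota$ lies in $[-\rho,\rho]$ for some $\rho<1$. Choose $\vartheta>1$ and $\zeta\in(0,1/2)$ with
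\[
\frac2{\vartheta(1+\rho)}=1+2\zeta,\qquad\text{and put}\qquad J=\lfloor p^{-\zeta/m}\rfloor .
\]
Let $w(j)=u^2|r(j)|1\{J<|j|<n\}$. By \eqref{eq:far} and the choice of $d$, we have $w\le1$ and
\begin{equation}\label{eq:omega}
\omega^2:=\frac1n\sum_jw(j)^d=o(u^{-8})v_2=o(\sigma_n^2).
\end{equation}

\emph{Step 2: clusters.} Given $i_1,\dots,i_m$, link $a$ and $b$ when $|i_a-i_b|\le J$, and call the connected components clusters. A cluster $K$ is \emph{single} if $|K|=1$. It is \emph{repeated} if $|K|\ge2$ and all $N_a$, $a\in K$, are the same variable. Otherwise it is \emph{mixed}.

Put $G_K=g_a(N_a)$, without a tilde, if $K=\{a\}$ is single. Put $G_K=\prod_{a\in K}\tilde g_a(N_a)$ otherwise. Let $N_K$ be the vector of distinct variables in $K$, and write $\|G\|_*=\E[|G|\exp(|N_K|^2/u^2)]$. We claim that
\begin{equation}\label{eq:cluster}
\|G_K\|_*\le Cp\ell^\gamma\quad\text{($K$ single or repeated)},\qquad
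\|G_K\|_*\le Cp^{1+2\zeta}\ell^\gamma\quad\text{($K$ mixed)}.
\end{equation}
For a single cluster, $\|G_K\|_*=p\int_{I_a}e^{z_t^2/u^2}dt$, and \eqref{eq:z} applies. Since $|H_q(z)|\le Cu^qe^{z^2/u^2}$, this also gives $|\Pi g_a(z)|\le Cu^dp\ell^\gamma(1+|z|)^d$.

For each fixed $b\in(1,\infty)$, the finite rank operator $\Pi$ is bounded on $L^b$. Thus $g_a$, $\Pi g_a$ and $\tilde g_a$ have $L^b$ norms at most $C(p\ell)^{1/b}$. The weight $\exp(|N_K|^2/u^2)$ is also bounded in $L^b$ for large $n$.

For a repeated cluster, expand the product. Every term other than $\prod g_a$ contains a factor $\Pi g_a$ and a second factor of $L^2$ norm $O(\sqrt p)$. H\"older's inequality gives
\begin{equation}\label{eq:rep}
\Big\|G_K-\prod_{a\in K}g_a(N_a)\Big\|_*\le Cu^dp^{3/2}\ell^\gamma=o(p)\ell^\gamma ,
\end{equation}
and the claim follows from the single case.

A mixed cluster contains two distinct variables $N_a$ and $N_b$. By H\"older's inequality and (G2),
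\[
\|G_K\|_*\le C\|\tilde g_a(N_a)\tilde g_b(N_b)\|_\vartheta\le C\|\tilde g_a\|_{\vartheta(1+\rho)}\|\tilde g_b\|_{\vartheta(1+\rho)}\le C(p\ell)^{1+2\zeta}.
\]
This proves \eqref{eq:cluster}.

\emph{Step 3: interpolation.} Let $\mathcal S$ be the set of $a$ for which $\{a\}$ is a cluster. For $s\in[0,1]^{\mathcal S}$, replace each $N_a$, $a\in\mathcal S$, by $s_aN_a+\sqrt{1-s_a^2}N_a'$, where the $N_a'$ are new independent standard normals. Set $s_a=1$ for $a\notin\mathcal S$. The covariance matrix $\Sigma(s)$ of the distinct variables has unit diagonal and off-diagonal entries $s_as_b\Cov(N_a,N_b)$. It equals $P\Sigma(1)P+I-P^2$ with $P=\operatorname{diag}(s_a)$, so it obeys the eigenvalue bound of Step 1. Hence
\[
\Psi(s)=\int\prod_KG_K(z)\,\phi_{\Sigma(s)}(z)\,dz
\]
is smooth on the closed cube, where $\phi_\Sigma$ is the centered normal density with covariance $\Sigma$.

By (G1), subtracting from $\Psi$ its Taylor polynomial of degree $d-1$ in $s_a$ at $0$, and then setting $s_a=1$, replaces $g_a$ by $\tilde g_a$. We do this for each $a\in\mathcal S$ and use the integral form of the remainder. This gives
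\begin{equation}\label{eq:taylor}
\Big|\E\prod_{a=1}^m\tilde g_a(N_a)\Big|\le\sup_s\Big|\Big(\prod_{a\in\mathcal S}\partial_{s_a}^d\Big)\Psi(s)\Big| .
\end{equation}

We compute the derivative of $\phi_{\Sigma(s)}$ by the chain rule. Each $\partial_{s_a}$ acts in one of two ways. It may differentiate $\phi_\Sigma$ with respect to an entry $\Sigma_{ab}$ and produce a factor $s_b\Cov(N_a,N_b)$; we record this as an edge $ab$. Or it may remove a factor $s_a$ produced by an earlier edge at $a$. The result is a sum of a bounded number of terms. Each term corresponds to a multigraph $\mathcal E$ with at most $dm$ edges, in which every edge joins two different clusters and every $a\in\mathcal S$ has degree at least $d$. The term is bounded in absolute value by
\[
C\prod_{ab\in\mathcal E}|r(i_a-i_b)|\ (1+|z|^2)^{|\mathcal E|}\phi_{\Sigma(s)}(z).
\]

Let $\Sigma_0$ be obtained from $\Sigma(s)$ by setting all entries between different clusters to zero. It does not depend on $s$, and the entries of $\Sigma(s)-\Sigma_0$ are bounded by $\delta=o(u^{-2})$. By the eigenvalue bound, $|\ln(\phi_{\Sigma(s)}/\phi_{\Sigma_0})|\le C\delta(1+|z|^2)$. Therefore
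\begin{equation}\label{eq:dens}
(1+|z|^2)^{|\mathcal E|}\phi_{\Sigma(s)}\le Cu^{2|\mathcal E|}e^{|z|^2/u^2}\phi_{\Sigma_0},\qquad
|\phi_{\Sigma(s)}-\phi_{\Sigma_0}|\le o(1)\,e^{|z|^2/u^2}\phi_{\Sigma_0}.
\end{equation}
The clusters are independent under $\Sigma_0$, so \eqref{eq:taylor} becomes
\begin{equation}\label{eq:graph}
\Big|\E\prod_{a=1}^m\tilde g_a(N_a)\Big|\le C\prod_K\|G_K\|_*\sum_{\mathcal E}\prod_{ab\in\mathcal E}w(i_a-i_b).
\end{equation}
If $\mathcal S$ is empty, the only graph is the empty one.

\emph{Step 4: summation.} Fix the partition into clusters, their types, the graph $\mathcal E$, and the differences of the indices inside each mixed cluster. There are at most $CJ^m\le Cp^{-\zeta}$ choices of differences for each mixed cluster. One free index per cluster remains. We claim that the average of $\prod_{ab\in\mathcal E}w(i_a-i_b)$, as the free indices range over $\{1,\dots,n\}$, is at most $\omega^{|\mathcal S|}$.

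Average over the clusters one at a time. Suppose $b_K$ edges join $K$ to clusters not yet averaged. By H\"older's inequality and $w\le1$, the average over the index of $K$ is at most $\omega^{2\min(b_K,d)/d}$, whatever the other indices are. The reverse order gives a second bound, with numbers $b_K'$ such that $b_K+b_K'$ is the degree of $K$. For a single cluster, $\min(b_K,d)+\min(b_K',d)\ge d$. Since $\omega\le1$, the geometric mean of the two bounds proves the claim.

Now use \eqref{eq:omega}, \eqref{eq:cluster}, \eqref{eq:graph}, $np=k$ and $k\sigma_n\ge\sqrt k$. The contribution to \eqref{eq:mom} of a partition with given types is at most $C$ times a product over its clusters, with factors
\begin{equation}\label{eq:factors}
\frac{\omega}{\sigma_n}\ell^\gamma=o(1)\ell^\gamma\ \ \text{(single)},\qquad
k^{1-|K|/2}\ell^\gamma\ \ \text{(repeated)},\qquad
p^\zeta k^{1-|K|/2}\ell^\gamma\ \ \text{(mixed)}.
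\end{equation}
Taking $m=2$ gives the second moment bound of the lemma.

\emph{Step 5: convergence of $R_n$.} By \eqref{eq:factors}, only partitions into repeated pairs contribute to the limit of \eqref{eq:mom}. The two labels in each pair must agree. Since $J=o(n)$, such a partition arises from $(1+o(1))n^{m/2}$ index vectors. By \eqref{eq:rep} and the second part of \eqref{eq:dens}, each of them has expectation
\[
p^{m/2}\Big\{\prod_{\text{pairs }\{a,b\}}|I_a\cap I_b|+o(1)\Big\},
\]
uniformly. As $k^{-1/2}/\sigma_n\to1-c$, the limit of \eqref{eq:mom} is given by Wick's formula. By the method of moments, the finite-dimensional distributions of $(R_n^0,R_n^1)/\sigma_n$ converge to those of $(1-c)(W,W')$, where $W'$ is an \emph{independent} copy of $W$.

For tightness, \eqref{eq:factors} with $m=4$ gives
\[
\E\{R_n^0(I)/\sigma_n\}^4\le C(|I|^{2\gamma}+|I|^\gamma/k)\le C|I|^{2\gamma}\qquad\text{if }|I|\ge1/k .
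\]
By Kolmogorov's criterion, the polygonal interpolation of $R_n/\sigma_n$ on the grid $t_j=j/k$ is tight in $C[0,2]$. Since $\nu_n$ is monotone, for $t_j\le t\le t_{j+1}$ we have
\[
|R_n(t)-R_n(t_j)|\le|R_n(t_{j+1})-R_n(t_j)|+2\int_{t_j}^{t_{j+1}}|\mu_n'| .
\]
By \eqref{eq:z}, \eqref{eq:Ssmall} and \eqref{eq:mu}, $|\mu_n'(t)|\le O_P(1)t^{\gamma-1}$. So the integrals are uniformly $O_P(k^{-\gamma})=o_P(\sigma_n)$, and $R_n/\sigma_n\Rightarrow(1-c)W$.

\emph{Step 6: independence.} Let $f$ be a bounded continuous function of finitely many values of a path, and put $F_n^\iota=f(R_n^\iota/\sigma_n)$. By (G1) and Step 5,
\[
\sum_{q\ge1}2^{-q}\|\Pi_qF_n^0\|_2^2=\Cov(F_n^0,F_n^1)\to0 .
\]
For each $j$, $(\Theta_n/\tau_n)^j$ is a polynomial of degree at most $2j$, bounded in $L^2$ by (G2). Hence $\Cov(F_n^0,(\Theta_n/\tau_n)^j)\to0$.

Let $(R,\Theta)$ be any joint subsequential limit. By uniform integrability, $\Cov(f(R),\Theta^j)=0$ for all $j$. By (G2), $\|\Theta\|_j\le j$, so $z\mapsto\E[\{f(R)-\E f(R)\}e^{z\Theta}]$ is analytic in a strip around the imaginary axis. All its derivatives vanish at $0$, so it vanishes on that axis. Thus $R$ and $\Theta$ are independent.
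\end{proof}

\subsection{ME plot in the Gumbel case}

Let $\xi=0$ and $\beta=0$. The criterion of Theorem \ref{thm:main}(b) is
\begin{equation}\label{eq:critG}
k\Big\{\frac{v_1}{\ln^3(n/k)}+\frac{v_2}{\ln^4(n/k)}\Big\}\to0 .
\end{equation}
Here $\m(t)=(y,1)$ and $\dot\m(t)=(y(y-1)/2,\ y+1/2)$. When $k\tau_n^2\to\infty$, the plot follows the line $x\mapsto1+\Theta_n(x+1/2)$ up to $o_P(\tau_n)$. It thus imitates a Fr\'echet or a Weibull tail, according to the sign of $\Theta_n$. The Brownian part is
\[
\G(t)=\Big(\frac{B(t)}t+eB(e^{-1})\ln t,\ \ \frac1t\int_0^t\frac{B(s)}s\,ds-\frac{B(t)}t-eB(e^{-1})\Big).
\]

For independent data this is the limit in \cite[Theorem 2.3]{DG15}, with a correction. The second coordinate printed there lacks the term $-B(t)/t$ and has the opposite sign on $eB(e^{-1})$. An exponential sample confirms the version above. Its spacings are $X_{(j)}-X_{(j+1)}=e_j/j$ with i.i.d.\ standard exponential $e_j$. So $\hat M(X_{(k)})$ is the mean of $e_1,\dots,e_{k-1}$, and the denominator in \eqref{eq:plot} is $\sum_{k/e\le j<k}e_j/j$. The asymptotic variance at $t=1$ is therefore $1+(e-1)-2=e-2$. This agrees with $\G$, whereas the printed formula gives $e+2$.

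\subsection{ME plot in the Weibull and Fr\'echet cases}

Let $\xi\ne0$ and $\beta=0$. The criterion is now
\begin{equation}\label{eq:critW}
k\Big\{\frac{v_1}{\ln(n/k)}+v_2\Big\}\to0 .
\end{equation}

In the Weibull case, \cite[Theorem 2.9]{DG15} divides by $X_{(1)}-X_{(k)}$, which corresponds to $\theta=0$. Let $F$ be fixed and in the Weibull domain, with right end point $x_F$, and take $b_n=Q(p)$ and $a_n=|\xi|(x_F-b_n)$. For an i.i.d.\ GPD sample, $(x_F-X_{(1)})/a_n$ has exact order $k^\xi$. So the maximum is negligible at the rate $\sqrt k$ only if $\xi<-1/2$. This is why we use $\theta=1/e$ in all domains.

For $\xi<-1/2$, Theorem \ref{thm:main} does hold with the denominator $X_{(1)}-X_{(k)}$, provided that we put $\theta=0$ in $\m$ and $\Lambda$ and define values at $0$ by continuity. To see this, choose $a\in(1/|\xi|,2)$ and let $t_n=\sigma_n^a\ge1/k$. Lemma \ref{lem:R}, with $\gamma$ close to $1$, gives $R_n(t_n)=o_P(t_n)$. Since $z_{t_n}^2\le2\ln n$, \eqref{eq:Ssmall} and \eqref{eq:mu} give $\mu_n(t_n)/t_n\cinP1$. Thus $\min_iU_i\le pt_n$ with probability tending to one. Potter's bound for the regularly varying function $x_F-Q$ then yields $(x_F-X_{(1)})/a_n=o_P(\sigma_n)$. The affine map in \eqref{eq:affine} fixes $h(0)$, so $Y_{(1)}=h(0)+o_P(\sigma_n)$. Also $t^{-\xi-1}\Delta(t)\to0$ as $t\downarrow0$, and the rest of the proof is unchanged.

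With this normalization $\G=|\xi|\,T(t^{-\xi-1}B)$. Up to the sign of $B$, this is the limit of \cite[Theorem 2.9]{DG15}, with the term $-f(t)$ of $Tf$ restored in the second coordinate.

\section{Confidence bounds from the limit results}\label{sec:CI}

As in \cite{DG15}, we form a band by placing a box around each point of the plot:
\[
\mathcal{CM}_n^\epsilon=\{\m_n(t):\epsilon\le t\le1\}+[-q,q]^2 .
\]
We say that the band \emph{covers} $\m$ if $\|\m_n-\m\|\le q$. This implies that it contains the line segment traced by $\m$.

Fix $\alpha\in(0,1)$. Let $q_\alpha(\xi,a,b)$ be the $(1-\alpha)$-quantile of $\|a\G_\xi+bN\dot\m_\xi\|$, where $N$ is standard normal and independent of $\G_\xi$. It can be computed by simulation. It is positively homogeneous in $(a,b)$. It is also continuous in $(\xi,a,b)$ for $(a,b)\ne(0,0)$, by (G4) and the pathwise continuity of $\xi\mapsto\G_\xi$. Assumptions \ref{as:r} and \ref{as:F} are in force throughout this section.

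\subsection{Bounds that assume independence}

\begin{Proposition}
Let $\beta=0$. The band with $q=q_\alpha(\xi,k^{-1/2},0)$ covers $\m$ with probability tending to $1-\alpha$ if and only if $k\tau_n^2\to0$. If $k\tau_n^2\to\infty$, the coverage probability tends to zero.
\end{Proposition}

\begin{proof}
We argue along subsequences satisfying \eqref{eq:sub}. If $c=0$, the coverage tends to $1-\alpha$ by (G4). If $c=1$, then $q/\sigma_n\to0$, while $\|\m_n-\m\|/\sigma_n\Rightarrow|\Theta|\,\|\dot\m\|$, which is positive almost surely. So the coverage tends to zero.

If $0<c<1$, the upper limit of the coverage is at most $\E\,\Upsilon(c\Theta/(1-c))$, where
\[
\Upsilon(x)=\P\big(\|\G+x\dot\m\|\le q_\alpha(\xi,1,0)\big).
\]
By Anderson's inequality \cite{Anderson}, $\Upsilon$ is even and nonincreasing in $|x|$. It tends to zero at infinity. It is real analytic by the Cameron--Martin formula, because $\G+x\dot\m=\Lambda(t^{-\xi-1}(W+x\psi))$ with $\psi(0)=0$ and $\psi'\in L^2[0,1]$. Hence $\Upsilon(x)<1-\alpha$ for all $x\ne0$, and the expectation is below $1-\alpha$.
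\end{proof}

\subsection{Bounds that adapt to the memory}

Suppose that one of the following holds, and that we do not know which:
\[
\text{(S)}\quad\sum_j|r(j)|<\infty;\qquad\qquad
\text{(L)}\quad r(j)\sim c_0j^{-D}\ \text{ for some }c_0>0,\ 0<D<1 .
\]
We estimate $\xi$ by the Pickands estimator
\[
\hat\xi=\log_2\frac{X_{(\lceil k/4\rceil)}-X_{(\lceil k/2\rceil)}}{X_{(\lceil k/2\rceil)}-X_{(k)}} .
\]
The $Z_i$ are not observed, so we estimate $v_1$ from the signs $\hat s_i=\sgn(X_i-X_{(\lceil n/2\rceil)})$. For $x\in\R^n$, let $|x|_l^2$ be the average of the squared block means of $x$ over $\lfloor n/l\rfloor$ consecutive disjoint blocks of length $l$. With $b=\lfloor n^{1/3}\rfloor$, put
\[
\hat v(l)=\frac\pi2|\hat s|_l^2,\qquad
\hat v_1=\frac{\hat v(b^2)^2}{\max\{\hat v(b),1/b\}},\qquad
\hat\tau_n=\Big|\frac{\hat\xi}u-\frac1{u^3}\Big|\sqrt{\hat v_1}.
\]
Extrapolation from two block lengths is an idea of Hall, Jing and Lahiri \cite{HJL}. Finally let $\hat q_n=q_\alpha(\hat\xi,k^{-1/2},\hat\tau_n)$, with $\hat q_n=\infty$ if $\hat\xi\ge1/2$.

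The case $\beta=x\dot h$ of Assumption \ref{as:F} says that the tail is within $o(\sigma_n)$ of a GPD with shape $\xi+x\sigma_n$. We include these nearby shapes in the next result; $x=0$ is the usual statement.

\begin{Theorem}\label{thm:band}
Let $F$ be continuous, let $\beta=x\dot h$ for some $x\in\R$, and let (S) or (L) hold. Then $\hat q_n=O_P(\sigma_n)$ and
\[
\P\big(\|\m_n-\m_{\xi+x\sigma_n}\|\le\hat q_n\big)\to1-\alpha .
\]
\end{Theorem}

\begin{proof}
Put $D=1$ in case (S). For square integrable $f$, the Hermite expansion gives $|\Cov(f(Z_0),f(Z_j))|\le|r(j)|\Var f(Z_0)$. So a mean of $l$ consecutive values $f(Z_i)$ has variance at most $Cl^{-D}\Var f(Z_0)$.

Let $l\in\{b,b^2\}$ and $\eta=(nl)^{-D/4}$, so that $n^{-D}\ll\eta^2\ll l^{-D}$. By Chebyshev's inequality, the sample median of the $Z_i$ lies in $[-\eta,\eta]$ with probability tending to one. Since $F$ is continuous, the $X_i$ and the $Z_i$ have the same ranks. On that event, therefore, $|\hat s_i-\sgn Z_i|\le2\cdot1\{|Z_i|\le\eta\}$. A block mean of these indicators has second moment $O(\eta^2+\eta l^{-D})$. Thus
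\[
|\hat s-\sgn Z|_l^2=o_P(l^{-D}).
\]

In case (S) it follows that $\hat v(b^2)=O_P(b^{-2})$, so $\hat v_1=O_P(1/n)$. Also $\tau_n^2=O(1/n)=o(\sigma_n^2)$.

In case (L), the function $\sqrt{\pi/2}\,\sgn z-z$ is orthogonal to $H_0,H_1,H_2$. Its covariances are thus $O(|r(j)|^3)$, and $|\sqrt{\pi/2}\,\sgn Z-Z|_l^2=o_P(l^{-D})$. Next, $\E|Z|_l^2\sim c_1l^{-D}$ with $c_1=2c_0/\{(1-D)(2-D)\}$. Means of $Z$ over blocks that are $j$ blocks apart are jointly normal with covariance $O(l^{-D}(1+j)^{-D})$. Since $n/l\to\infty$, this gives $\Var|Z|_l^2=o(l^{-2D})$. By the triangle inequality for $|\cdot|_l$, we get $\hat v(l)/(c_1l^{-D})\cinP1$. As $v_1\sim c_1n^{-D}$, it follows that $\hat v_1/v_1\cinP1$. Moreover $v_2=O(n^{-D'})$ for some $D'>D$. So the $S_2$ term in \eqref{eq:Theta} is negligible, $\tau_n\sim|\xi/u-u^{-3}|\sqrt{v_1}$, and $\Theta$ is standard normal.

Theorem \ref{thm:main}, applied on $[1/4,1]$, gives $\hat\xi-\xi=O_P(\sigma_n)$. Since $\hat v_1\cinP0$, in both cases $\hat\tau_n-\tau_n=o_P(\sigma_n)$. Along any subsequence satisfying \eqref{eq:sub}, we therefore have
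\[
\frac{\hat q_n}{\sigma_n}\cinP q_\alpha(\xi,1-c,c),\qquad
\frac{\m_n-\m_{\xi+x\sigma_n}}{\sigma_n}\Rightarrow(1-c)\G+cN\dot\m ,
\]
with $c=0$ in case (S). The result follows from (G4).
\end{proof}

\subsection{Optimality of the width}

One might hope that a statistic other than the ME plot could avoid the extra width $\tau_n$. The next result rules this out, even if $r$ is known.

\begin{Theorem}\label{thm:lower}
Let (L) hold, let $Z$ have a spectral density bounded below by a positive multiple of $|s|^{D-1}$ for $s\in[-\pi,\pi]$, and let $\liminf k\tau_n^2>0$. Suppose that a curve $\tilde\m_n$ and a number $\tilde q_n$, computed from the data, satisfy
\[
\liminf_n\P\big(\|\tilde\m_n-\m_{\xi+x\sigma_n}\|\le\tilde q_n\big)\ge1-\alpha
\]
for every $x$ and every sequence of continuous marginals obeying Assumption \ref{as:F} with $\beta=x\dot h$. Then, when the marginal is exactly the GPD with shape $\xi$,
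\[
\lim_{\eta\downarrow0}\liminf_n\P(\tilde q_n\ge\eta\sigma_n)\ge1-2\alpha .
\]
\end{Theorem}

\begin{proof}
Fix $x>0$ and let $\mu=x\sigma_n/(\xi/u-u^{-3})$. Since $\sigma_n=O(\tau_n)$, we have $|\mu|\le Cxn^{-D/2}$. We compare the GPD sample $X_i=h(\bar\Phi(Z_i))$ with $X_i'=h(\bar\Phi(Z_i+\mu))$. The second sample has the same Gaussian copula and a continuous marginal.

As $\lambda'$ is bounded, $\bar\Phi(z_t+\mu)=pt\exp\{-\mu\lambda_1(y)+O(\mu^2)\}$. Up to an increasing affine map, the upper $pt$-quantile of $X_i'$ is therefore
\[
h(t)+\mu t^{-\xi}\lambda_1(y)+O(\mu^2u^2)t^{-\xi-1/4},\qquad0<t\le2 .
\]
Here $\mu^2u^2=o(\sigma_n)$. Expand $\lambda_1$ about $0$ using \eqref{eq:der}, to first order if $\xi\ne0$ and to second order if $\xi=0$. Since $t^{-\xi}=1+\xi h$ and $t^{-\xi}y=h+\xi\dot h$, and $\dot h=y^2/2$ when $\xi=0$, the display becomes
\[
b_n'+a_n'h(t)+x\sigma_n\dot h(t)+o(\sigma_n)t^{-\xi-1/4}
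\]
with constants $b_n'$ and $a_n'\to1$. So the marginal of $X_i'$ satisfies Assumption \ref{as:F} with $\beta=x\dot h$.

Let $\Sigma_n$ be the covariance matrix of $(Z_1,\dots,Z_n)$. For $a\in\R^n$, Parseval's identity and the Cauchy--Schwarz inequality give
\[
\Big(\sum_ia_i\Big)^2\le C\Var\Big(\sum_ia_iZ_i\Big)\int_0^\pi\min(n,1/s)^2s^{1-D}ds\le Cn^D\,a^\top\Sigma_na .
\]
Thus $\mathbf 1^\top\Sigma_n^{-1}\mathbf 1\le Cn^D$, a bound that goes back to Adenstedt \cite{Adenstedt}. The total variation distance between the laws of the two samples is at most that between $N(0,\Sigma_n)$ and $N(\mu\mathbf 1,\Sigma_n)$. The latter is at most $|\mu|(\mathbf 1^\top\Sigma_n^{-1}\mathbf 1)^{1/2}\le Cx$, with $C$ independent of $x$.

For the GPD sample, the band therefore covers both $\m_\xi$ and $\m_{\xi+x\sigma_n}$ with probability at least $1-2\alpha-Cx-o(1)$. On this event $2\tilde q_n\ge(1+o(1))x\sigma_n\|\dot\m\|$. Letting $x\downarrow0$ completes the proof.
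\end{proof}

\section{Examples: short, long and seasonal memory}\label{sec:ex}

We evaluate \eqref{eq:critG} and \eqref{eq:critW} for three families. In each, the marginal is any $F$ satisfying Assumption \ref{as:F} with $\beta=0$. The exponential and uniform distributions qualify for every intermediate $k$.

\begin{enumerate}
\item Let $Z$ be a stationary ARMA process. Then $v_1$ and $v_2$ are $O(1/n)$. The Brownian limit and the i.i.d.\ bounds are valid with no further restriction on $k$.

\item Let $Z$ be fractional Gaussian noise with Hurst index $1-D/2$, where $0<D<1$. Then $v_1=n^{-D}$, and $v_2$ is smaller by a power of $n$. The Brownian limit holds if and only if
\[
k=o(n^D\ln^3n)\quad(\xi=0),\qquad\qquad k=o(n^D\ln n)\quad(\xi\ne0).
\]
For instance, take an exponential marginal, Hurst index $0.8$ and $k=\lfloor\sqrt n\rfloor$. The coverage of the i.i.d.\ band tends to zero, although the marginal is exactly a GPD. The band of Theorem \ref{thm:band} has the correct coverage and a width of order $n^{-1/5}(\ln n)^{-3/2}$. For $\alpha<1/2$, Theorem \ref{thm:lower} shows that this order cannot be improved.

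\item Let $r(j)=(1+|j|)^{-D}\cos(aj)$ with $0<a<\pi$, a model of persistent cycles. Summation by parts gives $v_1=O(1/n)$, so the variance of the sample mean is no larger in order than under independence. If $1/2<D<1$, then $v_2=O(1/n)$ as well. The Brownian limit then needs no further restriction on $k$, although the correlations are not absolutely summable. If $0<D<1/2$, then $v_2\asymp n^{-2D}$, and the Brownian limit holds if and only if
\[
k=o(n^{2D}\ln^4n)\quad(\xi=0),\qquad\qquad k=o(n^{2D})\quad(\xi\ne0).
\]
Beyond these thresholds, the error in the slope comes from the sample second moment of $Z$ and not from its sample mean.
\end{enumerate}

\end{document}
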